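# Replicating Adaptive Algorithms using Thinning, Recursion and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is replicable if two runs on independent samples, with shared random coins, usually return the same output. Known polynomial-time methods for making a computation with $k$ adaptive steps replicable increase its sample size by a factor of about $k^2$. Correlated sampling of the whole transcript needs only a factor of $k$, but takes exponential time. We close this gap up to an arbitrarily small power of $k$. Our main tool is a correlated sampler for any distribution on strings of length $k$ whose next-symbol probabilities can be computed. It runs in time $k^{O(1/\sqrt\eta)}$, and its outputs on two distributions differ with probability at most $2k^{\eta/2}$ times their Hellinger distance. It follows that every algorithm making $k$ adaptive statistical queries of tolerance $\tau$ has a polynomial-time $\rho$-replicable simulation with $O(k^{1+\eta}/(\tau\rho)^2)$ samples, for any fixed $\eta>0$. In quasi-polynomial time we obtain the optimal bound $\Theta(k/(\tau\rho)^2)$. We prove similar bounds for adaptive composition of arbitrary replicable subroutines, and for learning over combinatorial sets that have a counting oracle.

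**Keywords:** replicability, correlated sampling, statistical queries, adaptive composition, Hellinger distance, counting oracles

## 1 Introduction

Many learning algorithms consult their data repeatedly, and each question depends on the earlier answers. Gradient descent, boosting and the growing of decision trees are examples. A small change in one answer can then alter the rest of the computation. Impagliazzo et al. (2022) proposed a strong form of protection against this. An algorithm $A$ is *$\rho$-replicable* if, for every distribution $\mathcal D$,
$$\Pr_{S,S',r}\,[A(S;r)\ne A(S';r)]\le\rho ,$$
where $S,S'\sim\mathcal D^n$ are independent samples and $r$ is a shared random seed.

The standard way to replicate a $k$-step computation is to make each step $(\rho/k)$-replicable. Estimating even one mean to within $\tau$ then takes order $k^2/(\tau\rho)^2$ samples. A second approach first makes the *distribution* of the entire output insensitive to the sample, and then draws from it by correlated sampling (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023). This can give a linear dependence on $k$, but the sampling step examines exponentially many outputs. Hopkins et al. (2024) left open whether the linear rate is attainable in polynomial time, even for $k$ questions fixed in advance.

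In this paper we show that polynomial time suffices for the rate $k^{1+\eta}$, for every $\eta>0$ and for fully adaptive computations.

### 1.1 Correlated sampling

Two parties hold distributions $P$ and $Q$ and share random coins. Without communicating, each must draw from its own distribution, and the draws should agree as often as possible. Suppose that the distributions are on strings of length $k$ and are given by their next-symbol probabilities. Coupling one symbol at a time is efficient but wasteful. For $k$ fair coins against $k$ coins of bias $\frac12+\epsilon$, it fails with probability about $k\epsilon$ for small $\epsilon$, although the Hellinger distance $h(P,Q)$ is about $\sqrt k\,\epsilon$.

**First contribution:** We give an exact sampler, Dyadic-Thin, with disagreement probability at most $2k^{\eta/2}h(P,Q)$ and expected running time $k^{O(1/\sqrt\eta)}$ (Theorem 2). It needs no independence or Markov property. Taking $\eta=1/\log_2k$ gives disagreement $O(h(P,Q))$ in time $k^{O(\sqrt{\log k})}$.

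### 1.2 Adaptive computations

A statistical query algorithm (Kearns, 1998) asks for the means of bounded functions and accepts answers with error up to $\tau$. More generally, a program may call arbitrary replicable subroutines, choosing each from the outputs of the earlier ones.

**Second contribution:** We simulate any $k$ adaptive statistical queries replicably with $O(k^{1+\eta}/(\tau\rho)^2)$ samples, in time polynomial in $k^{1/\sqrt\eta}$ and the other parameters (Theorem 6). Every algorithm needs $\Omega(k/(\tau\rho)^2)$ samples (Theorem 7). We also compose $k$ adaptively chosen $n$-sample replicable subroutines using $O(nk^{1+\eta})$ samples, for constant $\rho$ (Theorem 8). To our knowledge, all earlier polynomial-time bounds for these two tasks are at least quadratic in $k$, up to logarithmic factors.

### 1.3 Learning combinatorial objects

Bun et al. (2023) learn any finite class $\mathcal U$ replicably from a number of samples that is roughly quadratic in $\log|\mathcal U|$. Their algorithm enumerates the class, which is infeasible for objects such as spanning trees or matchings.

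**Third contribution:** For $\mathcal U\subseteq\{0,1\}^m$ with a counting oracle, we attain the quadratic bound in polynomial time, up to a factor $m^\eta$ (Theorem 9).

**Comparison of approaches.** Stepwise replication can answer each question before seeing the next. Our simulation must be able to rerun the calling program on tentative answers, and the degree of its running time is large. Unrestricted correlated sampling gives a guarantee in total variation distance, which can be smaller than Hellinger distance, but it takes exponential time. We do not know whether the factor $k^\eta$ can be removed for adaptive computations in polynomial time.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the sampler. Sections 5 and 6 apply it to adaptive computations and to learning. The appendices treat finite precision and prove the lower bound.

## 2 Related work

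Correlated sampling goes back to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2007). Their methods use time polynomial in the number of outcomes. Symbol-by-symbol couplings are used for parallel sampling from counting oracles by Anari et al. (2024), and for language models by Daliri et al. (2025).

Impagliazzo et al. (2022) made statistical queries replicable by rounding to a randomly shifted grid. Bun et al. (2023) related replicability to differential privacy. They showed, under a cryptographic assumption, that efficient private algorithms cannot always be made efficiently replicable. Our sampler avoids this obstruction by using conditional probabilities, and not just the ability to sample. Hopkins et al. (2024) related replicable mean estimation to tilings of small surface area, and proved lower bounds that give Theorem 7 up to logarithmic factors. Noivirt et al. (2026) gave an efficient replicable learner for parities, which lie outside the statistical query model.

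The closest composition theorem is due to Banihashem et al. (2026). They solve $k$ problems fixed in advance with $\tilde O(nk)$ samples, using general correlated sampling. They also prove a quadratic lower bound for an adaptive model of composition. Theorem 8 assumes more, namely that the calling program can be rerun.

Our construction uses several known ideas. Combining Hellinger distance with correlated sampling to save a square root is the idea behind Raz (2008) and Barak et al. (2008). The sine window comes from the spherical cubes of Kindler et al. (2008). Rescaling a shared Poisson process by a probability vector is the representation used by Li and El Gamal (2018). Alternately joining and shortening weighted lists resembles divide-and-conquer particle methods (Lindsten et al., 2017). The ingredient we add is a resampling step that has constant expected output size, is exactly unbiased after normalization, and almost preserves Hellinger distance. This allows it to be nested inside a recursion on conditional distributions.

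## 3 Preliminaries

For distributions $\mu,\mu'$ on a countable set, let $h(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Then $h^2/2\le \mathrm{TV}\le h$. We write $|\mu|$ for the size of the support of $\mu$.

For unit vectors $e,e'$ in a Hilbert space and scalars $\alpha,\alpha'\ge0$,
$$\|\alpha e-\alpha'e'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|e-e'\|^2. \tag{1}$$
Let $J(a,b)=\mu(a)\nu_a(b)$ and $J'(a,b)=\mu'(a)\nu'_a(b)$. Applying (1) for each $a$ gives the chain rule
$$h^2(J,J')=h^2(\mu,\mu')+\sum_a\sqrt{\mu(a)\mu'(a)}\;h^2(\nu_a,\nu'_a). \tag{2}$$

A *process* $P$ of length $k$ over a countable alphabet assigns a next-symbol distribution $P(\cdot\mid u)$ to every string $u$ of length less than $k$. We require each such distribution to have at most two atoms. Larger finite supports can be handled by writing symbols in binary. An *oracle* for $P$ returns these atoms and their probabilities. We also write $P$ for the law of the full string, and $P(u)$ for the probability of the prefix $u$.

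For short lists we use a classical correlated sampler. Give each outcome $a$ an independent exponential variable $E_a$ of mean one, and let $\mathrm{Race}(\mu)=\arg\min_aE_a/\mu(a)$.

**Lemma 1.** *For finitely supported $\mu$ and $\mu'$, $\mathrm{Race}(\mu)$ has law $\mu$, and $\Pr[\mathrm{Race}(\mu)\ne\mathrm{Race}(\mu')]\le2h(\mu,\mu')$.*

*Proof.* The variable $E_a/\mu(a)$ is exponential with rate $\mu(a)$, which gives the first claim. A common atom $a$ wins both races with probability
$$\Big(\sum_b\max\Big\{\frac{\mu(b)}{\mu(a)},\frac{\mu'(b)}{\mu'(a)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(a),\mu'(a)\}}{1+\mathrm{TV}(\mu,\mu')}.$$
Summing over $a$ gives at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2h$. ∎

We use two standard facts about a Poisson process $\Pi$ with intensity measure $\Lambda$ (Last and Penrose, 2017). For nonnegative measurable $f$ and $F$,
$$\mathbb E\,e^{-\sum_{s\in\Pi}f(s)}=e^{\int(e^{-f}-1)\,d\Lambda},\qquad \mathbb E\sum_{s\in\Pi}F(s,\Pi)=\int\mathbb E\,F(s,\Pi\cup\{s\})\,d\Lambda(s).$$
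These are the Laplace functional and the Mecke formula.

We first describe the sampler using real arithmetic and a shared table of independent random variables. Lemma 4 removes both conventions.

## 4 Correlated sampling from conditional probabilities

**Key idea:** The sampler keeps a short weighted list of strings, whose weights vary continuously with $P$. Joining lists for the two halves of a block adds squared Hellinger distances, by (2), but squares the length of the list. A thinning step restores constant expected length and increases the squared distance by a factor close to one. There are only $\lceil\log_2k\rceil$ levels of thinning. A single string is chosen once, at the end.

### 4.1 The algorithm

Fix $L\ge15$. Define
$$g(z)=\sqrt{2/L}\,\sin\big(\pi(z-L)/L\big)\quad\text{for }z\in[L,2L],$$
and $g(z)=0$ elsewhere. Then $\|g\|_2=1$ and $\|g'\|_2=\pi/L$. Put $\phi(t)=g(\ln t)/\sqrt t$. This function vanishes outside $[e^L,e^{2L}]$ and satisfies
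$$\int_0^\infty\phi(t)^2\,dt=1,\qquad\phi(t)^2\le2e^{-L}/L. \tag{3}$$
For $0<p\le1$ let $\phi_p(s)=\phi(s/p)$, and let $\phi_0=0$.

To thin a finitely supported distribution $\mu$, give each outcome $a$ an independent Poisson process $\Pi_a$ of rate one on $[0,e^{2L}]$. Set
$$X_a=\sum_{s\in\Pi_a}\phi_{\mu(a)}(s)^2,\qquad Z=\sum_aX_a,\qquad c=\max\{0,\tfrac12-\sqrt Z\},$$
and
$$\mathrm{Thin}(\mu)(a)=\frac{X_a+c^2\mu(a)}{Z+c^2}. \tag{4}$$
The term $c$ is nonzero only in the rare event $Z<1/4$. It ensures that the denominator is always at least $1/8$. The support of $\mathrm{Thin}(\mu)$ is contained in that of $\mu$.

> **Algorithm 1: Dyadic-Thin**
>
> **Input:** an oracle for a process $P$ of length $k\ge2$, and $\eta\in(0,1]$.
>
> **Shared table $R$:** independent Poisson processes $\Pi_{\ell,x}$ and exponential variables $E_x$, for all levels $\ell\ge1$ and strings $x$.
>
> Set $L=\lceil15/\sqrt\eta\rceil$ and $\ell^*=\lceil\log_2k\rceil$. Pad $P$ to length $2^{\ell^*}$ with a fixed symbol.
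>
> **Procedure** $\mathrm{List}(u,\ell)$:
> 1. If $\ell=0$, return $P(\cdot\mid u)$.
> 2. Compute $\mu=\mathrm{List}(u,\ell-1)$.
> 3. For each atom $a$ of $\mu$, compute $\nu_a=\mathrm{List}(ua,\ell-1)$.
> 4. Form $J(ab)=\mu(a)\nu_a(b)$.
> 5. Return $\mathrm{Thin}(J)$, using $\Pi_{\ell,uab}$ for the outcome $ab$.
>
> **Output:** $x(P,R)=\mathrm{Race}(\mathrm{List}(\varnothing,\ell^*))$, with the padding removed.

**Theorem 2.** *For all processes $P,Q$ of length $k\ge2$ and all $\eta\in(0,1]$:*

1. *$x(P,R)$ has law $P$.*
2. *$\Pr_R[x(P,R)\ne x(Q,R)]\le2k^{\eta/2}h(P,Q)$.*
3. *The expected number of oracle calls and operations is $k^{O(1/\sqrt\eta)}$, with an absolute implied constant.*

The proof rests on the following properties of thinning.

**Lemma 3.** *Let $\mu,\mu'$ be finitely supported, and thin both with the same Poisson processes. Then*

1. *$\mathbb E\,\mathrm{Thin}(\mu)=\mu$;*
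2. *$\mathbb E\,|\mathrm{Thin}(\mu)|\le e^{2L}+e^{-3L}|\mu|$;*
3. *$\mathbb E\,h^2(\mathrm{Thin}(\mu),\mathrm{Thin}(\mu'))\le(1+42/L^2)\,h^2(\mu,\mu')$.*

*Proof.* **(a) Unbiasedness.** For each atom $a$, consider the points $s/\mu(a)\le e^{2L}$ with $s\in\Pi_a$, and tag them with $a$. They form a Poisson process of rate $\mu(a)$ on $[0,e^{2L}]$. Their union over $a$ is a Poisson process of rate one. Given its positions, the tags are independent with law $\mu$.

The quantity $Z$ is the sum of $\phi^2$ over these positions, so the positions determine $Z$ and $c$. The conditional mean of $X_a$ is $Z\mu(a)$. Substituting in (4) proves part 1.

**(b) Size.** Let $V=\int\phi^4$. By (3), $V\le2e^{-L}/L$. The Laplace functional and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give $\mathbb Ee^{-tZ}\le e^{-t+t^2V/2}$ for $t\ge0$. Markov's inequality with $t=1/(L^2V)$ yields
$$\Pr[Z<1-L^{-2}]\le\exp\Big(-\frac{e^L}{4L^3}\Big)\le e^{-3L}, \tag{5}$$
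because $e^L\ge12L^4$ for $L\ge15$.

Outside this event $c=0$, so every atom of $\mathrm{Thin}(\mu)$ is the tag of some point. The expected number of points is $e^{2L}$. On the event, the support has size at most $|\mu|$. This proves part 2.

**(c) Distance before normalization.** Let $p,q\in(0,1]$. Substituting $z=\ln s$ and using (1),
$$\begin{aligned}\int(\phi_p-\phi_q)^2\,ds&=\big\|\sqrt p\,g(\cdot-\ln p)-\sqrt q\,g(\cdot-\ln q)\big\|_2^2\\&\le(\sqrt p-\sqrt q)^2+\sqrt{pq}\,\frac{\pi^2}{L^2}\ln^2\frac pq\\&\le\Big(1+\frac{4\pi^2}{L^2}\Big)(\sqrt p-\sqrt q)^2.\end{aligned}$$
The first inequality uses $\|g(\cdot-t)-g\|_2\le|t|\,\|g'\|_2$. The second uses $\sqrt p-\sqrt q=2(pq)^{1/4}\sinh(\frac14\ln\frac pq)$ and $|\sinh t|\ge|t|$. The final bound also holds when $pq=0$, since $\int\phi_p^2=p$.

Write $h_0=h(\mu,\mu')$ and
$$\Delta=\sum_a\sum_{s\in\Pi_a}\big(\phi_{\mu(a)}(s)-\phi_{\mu'(a)}(s)\big)^2.$$
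We have shown that
$$\mathbb E\Delta\le(1+4\pi^2/L^2)\,h_0^2. \tag{6}$$

**(d) Normalization.** Let $v$ be the vector with one block $(\sqrt{X_a},\,c\sqrt{\mu(a)})$ for each $a$. Then $\|v\|^2=Z+c^2\ge1/8$, and $\sqrt{\mathrm{Thin}(\mu)(a)}$ is the norm of block $a$ of $v/\|v\|$. Use primes for the corresponding quantities of $\mu'$. The reverse triangle inequality in each block, followed by (1), gives
$$h^2(\mathrm{Thin}(\mu),\mathrm{Thin}(\mu'))\le\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|^2\le\frac{\|v-v'\|^2}{\|v\|\,\|v'\|}. \tag{7}$$
The reverse triangle inequality also gives
$$\sum_a\big(\sqrt{X_a}-\sqrt{X'_a}\big)^2\le\Delta,\qquad(c-c')^2\le\big(\sqrt Z-\sqrt{Z'}\big)^2\le\Delta.$$
By (1) again, $\|v-v'\|^2\le\Delta+(c-c')^2+cc'h_0^2$.

Let $B$ be the event $\min\{Z,Z'\}<1-L^{-2}$. By (5), $\Pr[B]\le2e^{-3L}$. Outside $B$ we have $c=c'=0$, and the right side of (7) is at most $\Delta/(1-L^{-2})$. On $B$ it is at most $8(2\Delta+h_0^2/4)=16\Delta+2h_0^2$.

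Adding a Poisson point can only increase $Z$ and $Z'$. The Mecke formula therefore gives $\mathbb E[\Delta\mathbf 1_B]\le\Pr[B]\,\mathbb E\Delta$. Together with (6), this bounds the expectation of (7) by
$$\Big[\Big(1+\frac{4\pi^2}{L^2}\Big)\Big(\frac1{1-L^{-2}}+32e^{-3L}\Big)+4e^{-3L}\Big]h_0^2\le\Big(1+\frac{42}{L^2}\Big)h_0^2$$
for $L\ge15$. ∎

*Proof of Theorem 2.* Let $P_{u,\ell}$ be the law of the $2^\ell$ symbols that follow $u$ under $P$, and define $Q_{u,\ell}$ likewise. Primes denote the run on $Q$. For the analysis, define $\nu_a$ for every $a$, whether or not the algorithm computes it.

**(a) Independence.** In a call $\mathrm{List}(u,\ell)$, step 2 reads entries $\Pi_{j,x}$ with $j<\ell$ and $|x|\le|u|+2^{\ell-1}$. Step 3 reads entries with $j<\ell$ and $|x|>|u|+2^{\ell-1}$. Step 5 reads entries with $j=\ell$. Hence the pair $(\mu,\mu')$, the family $(\nu_a,\nu'_a)_a$, and the randomness of step 5 are mutually independent.

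**(b) The mean of $\mathrm{List}(u,\ell)$ is $P_{u,\ell}$.** This holds for $\ell=0$. By induction and (a),
$$\mathbb EJ(ab)=P_{u,\ell-1}(a)\,P_{ua,\ell-1}(b)=P_{u,\ell}(ab),$$
and thinning preserves the mean. Lemma 1 now gives part 1.

**(c) Distance.** Put $\kappa=1+42/L^2$. We claim that, for every $u$,
$$\mathbb E\,h^2(\mathrm{List}(u,\ell),\mathrm{List}'(u,\ell))\le\kappa^\ell h^2(P_{u,\ell},Q_{u,\ell}).$$
There is equality for $\ell=0$. For $\ell\ge1$, Cauchy–Schwarz and (b) give
$$\mathbb E\sqrt{\mu(a)\mu'(a)}\le\sqrt{P_{u,\ell-1}(a)\,Q_{u,\ell-1}(a)}.$$
Apply (2), then (a) and the induction hypothesis, and then (2) in reverse:
$$\begin{aligned}\mathbb Eh^2(J,J')&=\mathbb Eh^2(\mu,\mu')+\sum_a\mathbb E\sqrt{\mu(a)\mu'(a)}\;\mathbb Eh^2(\nu_a,\nu'_a)\\&\le\kappa^{\ell-1}\Big[h^2(P_{u,\ell-1},Q_{u,\ell-1})+\sum_a\sqrt{P_{u,\ell-1}(a)Q_{u,\ell-1}(a)}\;h^2(P_{ua,\ell-1},Q_{ua,\ell-1})\Big]\\&=\kappa^{\ell-1}h^2(P_{u,\ell},Q_{u,\ell}).\end{aligned}$$
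By Lemma 3, thinning contributes one more factor $\kappa$. This proves the claim.

Since $\ell^*\le3\ln k$, we have $\kappa^{\ell^*}\le k^{126/L^2}\le k^\eta$. Lemma 1 and Jensen's inequality give part 2.

**(d) Cost.** Let $N=2e^{2L}$. We claim that every returned list has expected size at most $N$. At level zero the size is at most two. At higher levels, (a) and induction give $\mathbb E|J|\le N^2$, so Lemma 3 bounds the expected size by $e^{2L}+e^{-3L}N^2\le N$.

Each atom of $J$ requires $e^{2L}$ Poisson points in expectation. Using (a) once more, the largest expected cost $C_\ell$ of a level-$\ell$ call satisfies
$$C_\ell\le(1+N)\,C_{\ell-1}+O(kN^3).$$
Thus $C_{\ell^*}=O\big(k(1+N)^{\ell^*+3}\big)=k^{O(L)}$. ∎

### 4.2 Implementation

The next lemma is proved in Appendix A. It assumes that the oracle supplies probabilities to any requested precision.

**Lemma 4.** *Suppose that symbols have at most $b$ bits, and let $\zeta\in(0,1)$. Algorithm 1 has an implementation whose seed length, number of oracle calls and worst-case bit complexity are polynomial in $k^{1/\sqrt\eta}$, $b$ and $1/\zeta$. Its output always lies in the support of $P$. For any $P,Q$, the joint law of its two outputs on a common seed is within total variation distance $\zeta$ of the law of $(x(P,R),x(Q,R))$.*

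## 5 Adaptive computations

Each application uses a process $P_S$, whose oracle is computable from the sample, and an ideal process $P_{\mathcal D}$, which appears only in the analysis. Both may depend on further shared coins that are independent of the sampler's seed. To *sample from $P_S$* means to run the implementation of Lemma 4 on it, with $\zeta=\rho/4$ unless a smaller value is specified.

**Lemma 5.** *Let the processes have length $k$.*

1. *If $\mathbb Eh^2(P_S,P_{\mathcal D})\le\rho^2/(64k^\eta)$ for every $\mathcal D$, then sampling from $P_S$ is $\rho$-replicable.*
2. *Suppose that $\mathbb E_S\,h^4(P_S(\cdot\mid u),P_{\mathcal D}(\cdot\mid u))\le\gamma^2$ for every fixed prefix $u$ and every value of the shared coins. Then $\mathbb Eh^2(P_S,P_{\mathcal D})\le k\gamma$.*

*Proof.* For part 1, the triangle inequality and Jensen's inequality give $\mathbb Eh(P_S,P_{S'})\le\rho/(4k^{\eta/2})$. By Theorem 2 and Lemma 4, the two runs differ with probability at most $\rho/2+\zeta\le\rho$.

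For part 2, fix the coins, and let $h_u$ be the distance between the two next-symbol distributions at $u$. Iterating (2) and applying Cauchy–Schwarz,
$$h^2(P_S,P_{\mathcal D})=\sum_{j<k}\sum_{|u|=j}\sqrt{P_S(u)P_{\mathcal D}(u)}\,h_u^2\le\sum_{j<k}\Big(\sum_{|u|=j}P_{\mathcal D}(u)\,h_u^4\Big)^{1/2}.$$
The weights $P_{\mathcal D}(u)$ do not depend on $S$. By Jensen's inequality, each of the $k$ terms has expectation at most $\gamma$. ∎

Part 2 is what permits one sample to be reused for all of the adaptive steps.

### 5.1 Statistical queries

Let $\mathcal A$ be a deterministic algorithm that asks $k\ge2$ queries. After any sequence $u$ of fewer than $k$ answers, it specifies a function $q_u$ with values in $[0,1]$. A sequence of answers is *$\tau$-valid* if each answer is within $\tau$ of the mean of its query under $\mathcal D$.

**Theorem 6.** *For $\tau,\rho,\beta\in(0,1)$ and $\eta\in(0,1]$, there is a $\rho$-replicable algorithm that returns a $\tau$-valid transcript of $\mathcal A$ with probability at least $1-\beta$, using*
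$$n=\Big\lceil\frac{320\,k^{1+\eta}}{\tau^2\rho^2}+\frac{2\ln(1/\beta)}{\tau^2}\Big\rceil$$
*samples. Its running time is polynomial in $k^{1/\sqrt\eta}$, $n$, and the time needed to run $\mathcal A$ and evaluate a query.*

*Proof.* For $v=(j+f)\tau/2$ with $j\in\mathbb Z$ and $f\in[0,1)$, let $G_v$ put mass $\cos^2(\pi f/2)$ on $j\tau/2$ and mass $\sin^2(\pi f/2)$ on $(j+1)\tau/2$. The curve $v\mapsto\sqrt{G_v}$ is continuous and has speed $\pi/\tau$. Hence
$$h(G_v,G_{v'})\le\pi|v-v'|/\tau.$$
Let $\bar q_u$ and $\hat q_u$ be the true and empirical means of $q_u$. Define $P_{\mathcal D}(\cdot\mid u)=G_{\bar q_u}$ and $P_S(\cdot\mid u)=G_{\hat q_u}$. The algorithm samples from $P_S$.

**Replicability.** An average of $n$ i.i.d. centered variables with variance $\sigma^2$ and fourth moment $m_4$ has fourth moment
$$\big(3(n-1)\sigma^4+m_4\big)/n^3. \tag{8}$$
For a $[0,1]$-valued query, $m_4\le\sigma^2\le1/4$. Therefore $\mathbb E(\hat q_u-\bar q_u)^4\le1/(4n^2)$. Part 2 of Lemma 5 applies with $\gamma=\pi^2/(2n\tau^2)$ and gives
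$$\mathbb Eh^2(P_S,P_{\mathcal D})\le\frac{5k}{n\tau^2}\le\frac{\rho^2}{64k^\eta}.$$
Part 1 gives replicability.

**Validity.** A query has at most five valid answers on the grid $(\tau/2)\mathbb Z$. There are thus at most $5^k/4$ valid grid prefixes of length less than $k$, and this collection does not depend on $S$. By Hoeffding's inequality, all of them satisfy $|\hat q_u-\bar q_u|\le\tau/2$, except with probability at most $5^ke^{-n\tau^2/2}\le\beta$.

Every atom of $G_{\hat q_u}$ is within $\tau/2$ of $\hat q_u$. On the event above, induction on the length shows that every string in the support of $P_S$ is valid. ∎

If $\mathcal A$ is randomized, its coins become part of the shared seed. By part 1 of Theorem 2, the joint law of these coins and the transcript is within $\zeta$ of that of an ordinary interaction, in which each query is answered from $G_{\hat q_u}$ as it arrives. Looking ahead therefore does not let the answers exploit the future coins of $\mathcal A$.

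For constant $\beta$ and $\eta=1/\log_2k$, Theorem 6 uses $O(k/(\tau\rho)^2)$ samples and quasi-polynomial time. This sample size is optimal. The proof is in Appendix B.

**Theorem 7.** *Let $k\ge2$, $\tau\le1/10$ and $\rho\le1/16$. There are $k$ fixed queries such that every $\rho$-replicable algorithm that answers them $\tau$-validly with probability at least $15/16$, for every $\mathcal D$, needs $\Omega(k/(\tau\rho)^2)$ samples.*

### 5.2 Composition of replicable subroutines

Consider a program that makes $k$ subroutine calls, each chosen as a function of the earlier outputs. A subroutine is a randomized algorithm that takes $n$ samples from $\mathcal D$. It has a set of acceptable outputs, which depends on $\mathcal D$.

**Theorem 8.** *Suppose that every subroutine the program can call is $\frac18$-replicable and gives an unacceptable output with probability at most $\beta$. Let $K=\max\{4k,\lceil8\ln(4/\rho)\rceil\}$. There is a $\rho$-replicable algorithm that uses $O(nK^{1+\eta}/\rho^2)$ samples and, with probability at least $1-\rho-2K\beta$, returns a complete run of the program in which all outputs are acceptable. Its running time is polynomial in $K^{1/\sqrt\eta}$, $1/\rho$, and the running times of the program and its subroutines.*

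*Proof.* For a distribution $p$ on outputs, define the angle
$$\vartheta(p)=\min\Big\{\frac\pi2,\;2\pi\max\big\{0,\,\max_yp(y)-\tfrac12\big\}\Big\}.$$
Let $\Gamma(p)$ put mass $\sin^2\vartheta(p)$ on the majority output of $p$, if there is one, and the remaining mass on a retry symbol $\bot$. We claim that
$$h(\Gamma(p),\Gamma(p'))\le2\pi\|p-p'\|_\infty. \tag{9}$$
If the majority outputs coincide, or if one of the angles is zero, the distance is at most $|\vartheta(p)-\vartheta(p')|$, and (9) follows. Otherwise there are distinct majority outputs $y$ and $y'$, and the distance is at most
$$\vartheta(p)+\vartheta(p')\le2\pi\big(p(y)+p'(y')-1\big)\le2\pi\big(p(y)-p'(y)\big).$$

Draw independent shared coin strings $r_1,\dots,r_K$, and divide the sample into $M$ batches of size $n$. We define two processes of length $K$. At step $j$, the earlier symbols other than $\bot$ determine the next subroutine $A$. Let $p$ be the law of $A(\cdot\,;r_j)$ on a fresh batch, and let $\hat p$ be its empirical law on the $M$ batches. The next symbol has law $\Gamma(p)$ under $P_{\mathcal D}$ and $\Gamma(\hat p)$ under $P_S$. Once $k$ calls have been completed, both processes emit a fixed symbol. The algorithm samples from $P_S$.

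**Replicability.** By (8), $\mathbb E(\hat p(y)-p(y))^4\le3p(y)/M^2$. Summing over $y$ gives $\mathbb E\|\hat p-p\|_\infty^4\le3/M^2$. By (9), part 2 of Lemma 5 applies with $\gamma=70/M$. Part 1 then applies for $M=\lceil4480K^{1+\eta}/\rho^2\rceil$.

**Correctness.** Consider the ideal process. The coins $r_j$ are independent of the subroutine reached at step $j$. Replicability of that subroutine gives
$$\mathbb E_{r_j}\big[1-\max_yp(y)\big]\le\mathbb E_{r_j}\Big[1-\sum_yp(y)^2\Big]\le\frac18.$$
With conditional probability at least $1/2$, therefore, $\max_yp(y)\ge3/4$ and the step completes a call. By Hoeffding's inequality, the program is unfinished after $K$ steps with probability at most $e^{-K/8}\le\rho/4$.

An unacceptable symbol can occur at step $j$ only if $p$ gives unacceptable outputs mass greater than $1/2$. By Markov's inequality, this has probability at most $2\beta$.

Finally, replacing the ideal process by the actual output changes any probability by at most $\mathbb Eh(P_S,P_{\mathcal D})+\zeta\le3\rho/8$. Adding these terms proves the theorem. ∎

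## 6 Learning with counting oracles

Let $\mathcal U\subseteq\{0,1\}^m$ be nonempty, with $m\ge2$, and let $c(x,z)\in[0,1]$ be the loss of $x\in\mathcal U$ on the example $z$. Write $\bar c(x)$ and $\hat c(x)$ for the expected and empirical losses. A *counting oracle* takes a sample, a number $\lambda>0$ and a prefix $u$. It returns the sum of $e^{-\lambda\hat c(x)}$ over those $x\in\mathcal U$ that extend $u$.

**Theorem 9.** *For $\alpha,\rho,\beta\in(0,1)$ and $\eta\in(0,1]$, there is a $\rho$-replicable algorithm that uses*
$$n=\Big\lceil\frac{32\,m^\eta\ln^2(2|\mathcal U|/\beta)}{\alpha^2\rho^2}\Big\rceil$$
*samples and, with probability at least $1-2\beta$, returns $x\in\mathcal U$ with $\bar c(x)\le\min_{\mathcal U}\bar c+\alpha$. Its running time and number of counting calls are polynomial in $m^{1/\sqrt\eta}$, $n$ and $1/\beta$.*

*Proof.* Let $\lambda=2\ln(2|\mathcal U|/\beta)/\alpha$. On $\mathcal U$, define $P_S(x)\propto e^{-\lambda\hat c(x)}$ and $P_{\mathcal D}(x)\propto e^{-\lambda\bar c(x)}$. Two counting calls give the next-bit distribution of $P_S$ at any prefix of positive probability. The distributions at other prefixes may be chosen arbitrarily. The algorithm samples from $P_S$ with $\zeta=\min\{\rho/4,\beta\}$.

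Put $\delta(x)=\hat c(x)-\bar c(x)$, and let $\langle\cdot\rangle$ denote the average under $P_{\mathcal D}$. Using $1-t\le-\ln t$ and Jensen's inequality,
$$h^2(P_S,P_{\mathcal D})=2-2\,\frac{\langle e^{-\lambda\delta/2}\rangle}{\langle e^{-\lambda\delta}\rangle^{1/2}}\le\ln\langle e^{-\lambda\delta}\rangle+\lambda\langle\delta\rangle.$$
For each $x$ we have $\mathbb E\delta(x)=0$, and Hoeffding's lemma gives $\mathbb Ee^{-\lambda\delta(x)}\le e^{\lambda^2/(8n)}$. A second use of Jensen's inequality yields
$$\mathbb Eh^2(P_S,P_{\mathcal D})\le\frac{\lambda^2}{8n}\le\frac{\rho^2}{64m^\eta}.$$
Lemma 5 gives replicability.

A draw from $P_S$ exceeds the smallest empirical loss by more than $\alpha/2$ with probability at most $|\mathcal U|e^{-\lambda\alpha/2}=\beta/2$. Also, $\max_x|\delta(x)|\le\alpha/4$ except with probability $2|\mathcal U|e^{-n\alpha^2/8}\le\beta/2$. The implementation adds at most $\beta$ to the failure probability. ∎

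**Applications:** Suppose the loss is linear in $x$. Then $e^{-\lambda\hat c(x)}=\prod_{e:x_e=1}w_e$ for suitable multipliers $w_e$. It suffices to have a generalized counting oracle, which evaluates $\sum_{x\in\mathcal U}\prod_{e:x_e=1}w_e$. Gupta et al. (2016) use this oracle to simulate multiplicative weights over $\mathcal U$.

To restrict the sum to a prefix with $j$ ones, set the multipliers of its zeros to $0$ and multiply those of its ones by a variable $t$. The required sum is the coefficient of $t^j$, which is found by interpolation. For spanning trees, the oracle is Kirchhoff's determinant. On a simple graph with $N$ vertices, and with constant $\alpha,\rho,\beta$, Theorem 9 gives a polynomial-time replicable learner with $O(N^{2+2\eta}\log^2N)$ samples for every fixed $\eta>0$.

**Approximate counting:** Suppose each next-bit distribution is estimated, on the feasible bits, with expected squared Hellinger error at most $\xi$. Let each prefix have its own coins, stored in separate entries of the table. The estimates define a process $\tilde P_S$, and (2) gives $\mathbb Eh^2(\tilde P_S,P_S)\le m\xi$. By Theorem 2, using the estimates changes the output with probability at most $2\sqrt{m^{1+\eta}\xi}$. Inverse polynomial accuracy is therefore enough. This covers bipartite perfect matchings, using the randomized approximation scheme of Jerrum et al. (2004) for the permanent of a nonnegative matrix.

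## Appendix A. Finite precision and seed length

**Proof of Lemma 4.** Represent each exponential variable as $-\ln U$ for a uniform $U$, and each Poisson process by exponential gaps. The table is now an array of independent bits, which we read only as needed. We make three changes to the algorithm.

**(a) Round the lists.** Let $\xi=\zeta/(32k)$. Whenever a call is to return a list with $s$ candidate atoms, compute rational approximations of their probabilities to within $\xi^2/(100s)$. Discard the approximations that do not exceed this tolerance, and renormalize. This does not enlarge the support. It changes the list by at most $\xi^2$ in $\ell_1$, and hence by at most $\xi$ in Hellinger distance.

Parts (a) and (d) of the proof of Theorem 2 remain valid. Let $e_\ell$ be the supremum over prefixes of the root mean square Hellinger distance between the rounded and exact level-$\ell$ lists. By (2) and independence, the expected squared distance between the joined lists is at most $2e_{\ell-1}^2$. Since $1+42/L^2\le2$, Lemma 3 and the triangle inequality give
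$$e_0\le\xi,\qquad e_\ell\le2e_{\ell-1}+\xi.$$
Thus $e_{\ell^*}\le4k\xi$. By Lemma 1, rounding changes the output with probability at most $8k\xi=\zeta/4$.

**(b) Impose a time limit.** By Markov's inequality, there is a bound $T=k^{O(L)}/\zeta$ such that the run uses more than $T$ operations with probability at most $\zeta/8$. Within this bound, every positive weight in a rounded or joined list is at least $(\xi/T)^{O(1)}$. The function $\phi^2$ is Lipschitz, and the denominator in (4) is at least $1/8$. It therefore suffices to know each Poisson point to accuracy $(\xi/T)^{O(1)}$.

For any $\epsilon>0$, a uniform variable lies within $\epsilon$ of $\{0,1\}$ with probability at most $2\epsilon$. Two given scores in the final race are within a factor $1+\epsilon$ of each other with probability at most $\epsilon$, because the logarithm of the ratio of two independent exponentials has density at most $1/4$. Take $\epsilon=\zeta/(32T^2)$. Except with probability $\zeta/8$, none of these events occurs, and polynomially many bits suffice for all approximations and comparisons.

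We can consequently stop after a fixed polynomial number $T'$ of bit operations, and this affects the run with probability at most $\zeta/4$. A stopped run returns a string obtained by repeatedly following a symbol of conditional probability at least $1/3$. Every output is thus in the support of $P$.

For two runs, changes (a) and (b) alter the joint law by at most $\zeta$ in total.

**(c) Shorten the seed.** Two runs together read at most $2T'$ table bits, and their addresses have polynomial length. Encode addresses as elements of a sufficiently large field of characteristic two. Let the seed be a uniformly random polynomial of degree less than $2T'$ over this field, and answer each address with the first bit of the polynomial's value. Any $2T'$ distinct addresses, even if chosen adaptively, receive independent uniform bits. The joint law of the two runs is unchanged. ∎

## Appendix B. The lower bound

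**Proof of Theorem 7.** Let $d=\lfloor k/2\rfloor$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\theta\in\mathbb T^d$, let $\mathcal D_\theta$ be the law of $z=\theta+G$ modulo $2\pi$, where $G\sim N(0,I_d)$. The queries are $(1+\cos z_i)/2$ and $(1+\sin z_i)/2$, with one constant query added if $k$ is odd. Their means are $(1+e^{-1/2}\cos\theta_i)/2$ and $(1+e^{-1/2}\sin\theta_i)/2$.

If one output is valid for both $\theta$ and $\theta'$, then for each $i$ the chord between $\theta_i$ and $\theta'_i$ has length at most $4\sqrt{2e}\,\tau$. Their circular distance is then at most $15\tau$. So the parameters for which a given output is valid lie in a product of arcs of length $w=30\tau\le3$.

**(a) Outputs agree on nearby parameters.** Write a sample as $z_j=y+(G_j-\bar G)$, where $\bar G$ is the average of $G_1,\dots,G_n$ and $y=\theta+\bar G$. The residuals $\omega=(G_j-\bar G)_j$ are independent of $\bar G$. The output of the algorithm is a function $f(y;r,\omega)$.

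Average the replicability condition over a uniform $\theta$. This gives
$$\Pr[f(y;r,\omega)\ne f(y+\xi;r,\omega')]\le\rho,$$
where $y$ is uniform, $\xi\sim N(0,2I_d/n)$, and $y,\xi,r,\omega,\omega'$ are independent.

We take repeated steps in the same direction, as in the subadditivity argument of Kindler and O'Donnell (2012). Let $t=\lfloor1/(8\rho)\rfloor\ge2$. Each pair $(y+j\xi,\xi)$ has the same law as $(y,\xi)$. Using fresh residuals at each step and a union bound,
$$\Pr[f(y;r,\omega)\ne f(y+t\xi;r,\omega')]\le t\rho\le1/8.$$

Now let $\theta$ be uniform and let $\theta'=\theta+N(0,s^2I_d)$, where $s^2=2(t^2-1)/n$. For independent samples from $\mathcal D_\theta$ and $\mathcal D_{\theta'}$, the pair $(y,y')$ has the same law as $(y,y+t\xi)$. With probability at least $3/4$, the two runs therefore return the same output, and it is valid for both parameters.

**(b) Such agreement requires small $s$.** Fix $r$. Let $p_a(\theta)$ be the probability that the run on $\mathcal D_\theta$ returns $a$ and that $a$ is valid. Let $H$ be convolution with $N(0,s^2)$ on $\mathbb T$, and use normalized Haar measure. Given $r$, the probability at the end of (a) is $\sum_a\langle p_a,H^{\otimes d}p_a\rangle$.

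If $\psi$ is supported on an arc of length $w$, Cauchy–Schwarz gives $|\hat\psi(j)|^2\le\frac w{2\pi}\|\psi\|_2^2$ for every integer $j$. At most $\pi/w$ integers satisfy $|j|<1/w$, so these frequencies carry at most half of $\|\psi\|_2^2$. The Fourier multipliers of $H$ are $e^{-s^2j^2/2}$. Hence the compression of $H$ to the arc is positive semidefinite, with norm at most
$$\lambda=\frac{1+e^{-v}}2,\qquad\text{where }v=\frac{s^2}{2w^2}.$$
Operator norms multiply under tensor products, and each $p_a$ is supported on a product of such arcs. Since $\sum_ap_a(\theta)^2\le1$,
$$\sum_a\langle p_a,H^{\otimes d}p_a\rangle\le\lambda^d\sum_a\|p_a\|_2^2\le\lambda^d.$$

Averaging over $r$ gives $\lambda^d\ge3/4$. In particular $v\le\ln2$, so $\lambda\le1-v/4$, and therefore $dv\le4\ln(4/3)<2$. Substituting $v=(t^2-1)/(nw^2)$ yields
$$n\ge\frac{d(t^2-1)}{2w^2}=\Omega\Big(\frac k{\tau^2\rho^2}\Big).\qquad∎$$
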